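# Lipschitz-Killing densities for shot-noise fields of bounded discs: a short proof of the mean-square bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns the estimation of the area, half perimeter and Euler characteristic densities of an excursion set observed in a rectangle $T$. The field is a planar Poisson shot noise made of weighted discs with bounded radii. We give a short proof of the mean-square error bound of Biermé, Di Bernardino, Duval and Estrade, using a count of circle crossings and Fubini's theorem. The weights may have any sign and any distribution. With $q$ the perimeter to area ratio of $T$, the $L^2$ error is at most $Cq$ for the area and the half perimeter, and at most $C(q+q^2)$ for the Euler characteristic. This gives the original inequality on all rectangles in the first two cases, and on every family of rectangles with bounded $q$ in the third. The last restriction is missing from the original statement, and we show that it is necessary.

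Keywords: 60G60, 60D05, 62M40. Shot-noise fields, excursion sets, curvature measures, Euler characteristic, consistency.

## 1 Introduction

The area, the perimeter and the Euler characteristic are standard summaries of a thresholded random field. Biermé, Di Bernardino, Duval and Estrade [2] estimate their densities $C_i^*$ from one excursion set observed in a rectangle $T$. For a shot-noise field $S$ made of discs with bounded radii and nonzero integer weights, their Theorem 2.12 states that

$$
\big\|\widehat C_{i,T}(S,u)-C_i^*(S,u)\big\|_2\le C\left(\frac1{|T|^{1/2}}+\frac{|\partial T|_1}{|T|}\right),\qquad i=0,1,2. \tag{1}
$$

For the area, their proof is a one-line covariance bound. For the other two functionals, it goes through the level perimeter and level total curvature integrals of [1]. The second moments of these integrals are expanded over as many as four Poisson points and handled with Campbell and kinematic formulas. The boundary of $T$ needs a further computation. All our references to [2] are to its first preprint version.

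Related variance asymptotics and central limit theorems come from more general theories. Hug, Last and Schulte [3] treat Boolean models through the Fock space representation, and Trapp [8] extends their approach to a class of non-negative shot-noise fields with polyconvex excursion sets. Lachièze-Rey [4] studies sums of local contributions over lattice cubes and applies his results to shot-noise excursions.

The point of this note is that the covariance bound for the area is enough for all three functionals. We evaluate each curvature measure on a moving unit disc. This gives a random field of finite range, whose integral is the quantity of interest and whose size is at most quadratic in the number of nearby circles. The same pointwise bound controls the boundary of $T$ and yields the existence of the densities. No Campbell formula, kinematic formula, level integral or result from [1, 2] is used.

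The ingredients are classical. Moving test sets are used to turn geometric functionals into stationary fields by Schmidt and Spodarev [7] and by Pantle, Schmidt and Spodarev [6]. The integral-geometric sandwich of Nazarov and Sodin [5] is a similar averaging. Local bounds in terms of the number of grains appear in [3], where $m$-dependence is also mentioned as a likely route for bounded grains. Our contribution is to combine these ideas into a direct proof of (1), and to determine on which families of rectangles (1) is true.

**Outline of the paper.** Section 1.1 fixes the geometric notation. Section 2 describes the model and states the theorem, together with its limitation for small or thin rectangles. Section 3 discusses the scope of the argument. The whole proof of the theorem is in Sections A.1 and A.2.

### 1.1 Lipschitz-Killing densities

We write $|\cdot|$ for area, $|\cdot|_1$ for length and $\|Z\|_2=(\mathbb E Z^2)^{1/2}$. Rectangles are compact with non-empty interior. For a rectangle $T$ we set $q=|\partial T|_1/|T|$. Since $|\partial T|_1^2\ge16|T|$,

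$$
|T|^{-1/2}\le q/4. \tag{2}
$$

We also recall that two planar convex bodies $L,L'$ satisfy

$$
|\partial L\cap L'|_1\le|\partial L'|_1, \tag{3}
$$

because $\partial L\cap L'\subset\partial(L\cap L')$ and the perimeter is monotone on convex sets.

The next two definitions are those of [1, 2].

**Definition 1.1** (Curvature measures). *Let $A\subset\mathbb R^2$ be a region whose boundary is locally a simple piecewise smooth curve, oriented with $A$ on its left. For a bounded Borel set $U$, put*

$$
\Phi_2(A,U)=|A\cap U|,\qquad \Phi_1(A,U)=\tfrac12|\partial A\cap U|_1,
$$

$$
\Phi_0(A,U)=\frac1{2\pi}\Big(\int_{\partial A\cap U}\kappa\,ds+\sum_{\text{corners }z\in U}\alpha(z)\Big),
$$

*where $\kappa$ is the signed curvature and $\alpha(z)\in[-\pi,\pi]$ is the turning angle at $z$.*

Each $\Phi_i(A,\cdot)$ is a signed measure on bounded sets. It is local: for $U$ open, $\Phi_i(A,U)$ depends only on $A\cap U$.

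**Definition 1.2** (Lipschitz-Killing densities). *For a stationary field $X$ and $u\in\mathbb R$, let $E_X(u)=\{t:X(t)\ge u\}$. Whenever they are defined, put*

$$
C_i^{/T}(X,u)=\frac{\Phi_i(T\cap E_X(u),T)}{|T|},\qquad C_i^*(X,u)=\lim_{T\nearrow\mathbb R^2}\mathbb E\,C_i^{/T}(X,u).
$$

The limit is along rectangles growing to the plane, so that $q\to0$.

## 2 Shot-noise fields and inference

### 2.1 The model

Let $\Pi$ be a Poisson process on $\mathbb R^2\times(\mathbb R\setminus\{0\})\times(0,R_{\max}]$ with intensity $\nu\,dx\,F_B(db)\,F_R(dr)$. Here $\nu>0$, and $F_B$ and $F_R$ are the laws of a weight $B$ and a radius $R$. With $D$ the closed unit disc, the shot-noise field is the locally finite sum

$$
S(t)=\sum_{(x,b,r)\in\Pi}b\,\mathbf 1_{x+rD}(t),\qquad t\in\mathbb R^2 .
$$

Let us check that Definition 1.1 applies almost surely to $A=E_S(u)$ and to $A=T\cap E_S(u)$. Consider the circles together with the four sides of $T$. Almost surely no two of these curves are tangent and no three share a point, since each such coincidence confines one centre to a null set once the other centres and the radii are given. Each face of this arrangement is inside or outside $A$, and each edge or vertex has the same status as an adjacent face. So $\partial A$ consists of the edges separating the two kinds of faces.

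Around a crossing of two circles, $S$ takes successive values $s,\ s+b,\ s+b+b',\ s+b'$. Opposite pairs have equal sums, so $A$ cannot occupy exactly two opposite sectors. Nor can it do so at a point of $\partial T$. Thus $\partial A$ is locally a simple curve. Its curvature measures are given locally by finitely many arcs and corners, which are measurable functions of $\Pi$.

### 2.2 Mean-square error of the estimators

We omit the arguments $(S,u)$ from now on. The estimators in Equations (8)–(10) of [2] are

$$
\begin{aligned}
\widehat C_{0,T}&=C_0^{/T}-\frac q{2\pi}\,C_1^{/T}+\Big(\frac{q^2}{2\pi}-\frac1{|T|}\Big)C_2^{/T},\\
\widehat C_{1,T}&=C_1^{/T}-q\,C_2^{/T},\qquad\qquad \widehat C_{2,T}=C_2^{/T}.
\end{aligned} \tag{4}
$$

**Theorem 2.1.** *Assume that $0<R\le R_{\max}$ a.s., the law of $B$ being arbitrary. The densities $C_i^*$ exist. Moreover, there is a constant $C$, depending only on $\nu$ and $R_{\max}$, such that for every $u\in\mathbb R$ and every rectangle $T$,*

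$$
\|\widehat C_{i,T}-C_i^*\|_2\le Cq\quad(i=1,2),\qquad\quad \|\widehat C_{0,T}-C_0^*\|_2\le C(q+q^2).
$$

*In particular, (1) holds for $i=1,2$ on all rectangles. For $i=0$ and any $q_0>0$, it holds with constant $C(1+q_0)$ on all rectangles with $q\le q_0$.*

The proof is in Section A.2. Rectangles with both sides at least $1$ have $q\le4$, and all three estimators are consistent as $T\nearrow\mathbb R^2$.

Theorem 2.12 of [2] is printed with no condition on $T$. For $i=0$ a condition is needed, and that of Theorem 2.1 is the weakest possible.

**Proposition 2.2** (Necessity of bounded $q$). *Let $B=1$ a.s. and $u=0$. On any family of rectangles where $q$ is unbounded, (1) fails for $i=0$, whatever the constant.*

*Proof.* Here $E_S(u)=\mathbb R^2$, so $C_0^{/T}=1/|T|$, $C_1^{/T}=q/2$, $C_2^{/T}=1$ and $C_0^*=0$. Hence $\widehat C_{0,T}-C_0^*=q^2/(4\pi)$. By (2), the right side of (1) is at most $5Cq/4$. $\square$

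**Remark 2.3** (Normalization). The corrections in (4) are those suited to the full perimeter. Since $\Phi_1$ is the half perimeter, one may prefer to replace $q/(2\pi)$ by $q/\pi$ in $\widehat C_{0,T}$, and $q$ by $q/2$ in $\widehat C_{1,T}$. Theorem 2.1 and its proof hold unchanged for these estimators. With either choice, (1) fails for $i=0$ on small squares when $B=R=u=1$; see Section A.3.

## 3 Conclusions and discussion

The argument rests on two facts: distant parts of the field are independent, and $n$ circles have fewer than $n^2$ crossings. The weights and the level only decide which arcs belong to the boundary of the excursion set. This is why the constant does not depend on them, and why the weights need not be integers or integrable. The explicit values of the densities, which are a separate result of [2], are neither used nor recovered here.

## A Technical proofs

### A.1 An auxiliary result

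Let $U_x$ be the open unit disc centred at $x$, and let $\ell=1+R_{\max}$. Let $N_x$ be the number of points of $\Pi$ whose centre is at distance less than $\ell$ from $x$. These points determine $S$ on $U_x$, and $N_x$ is Poisson with mean $\nu\pi\ell^2$. The constants

$$
M=\|(N_0+4)^2\|_2,\qquad K=8\pi\ell M
$$

are therefore finite and depend only on $\nu$ and $R_{\max}$.

**Proposition A.1.** *Under the assumptions of Theorem 2.1, for $i=0,1,2$, the density $C_i^*$ exists and $|C_i^*|\le M$. For every rectangle $T$,*

$$
\|C_i^{/T}-C_i^*\|_2\le K\Big(q+\frac1{|T|}\Big).
$$

*Proof.* Write $E=E_S(u)$. For $A=E$ or $A=T\cap E$, define

$$
Y_A(x)=\pi^{-1}\Phi_i(A,U_x),\qquad x\in\mathbb R^2 .
$$

*Counting.* Inside $U_x$, the boundary of $A$ lies on at most $n=N_x+4$ curves, which are circles or sides of $T$. Each has length at most $2\pi$ in $U_x$, by (3), and total absolute curvature at most $2\pi$. Two of them meet at most twice, so there are at most $n(n-1)$ corners. Hence

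$$
\Phi_2(A,U_x)\le\pi,\qquad \Phi_1(A,U_x)\le\pi n,\qquad |\Phi_0(A,U_x)|\le n+\tfrac12n(n-1).
$$

In all cases $|Y_A(x)|\le n^2$, so that

$$
\|Y_A(x)\|_2\le M. \tag{5}
$$

By stationarity, $c=\mathbb E\,Y_E(x)$ does not depend on $x$, and $|c|\le M$.

*Averaging.* The finite signed measure $\Phi_i(T\cap E,\cdot)$ is carried by $T$, and $|\{x:y\in U_x\}|=\pi$ for every $y$. By Fubini's theorem,

$$
|T|\,C_i^{/T}=\int_{\mathbb R^2}Y_{T\cap E}(x)\,dx .
$$

Let $V=\{x:d(x,\partial T)<1\}$. Summing over the four sides gives $|V|\le2|\partial T|_1+4\pi$. For $x\notin V$, the disc $U_x$ is contained in $T$ or disjoint from it, so $Y_{T\cap E}(x)=\mathbf 1_T(x)Y_E(x)$ by locality. Therefore

$$
|T|\,(C_i^{/T}-c)=\int_T(Y_E-c)\,dx+\int_V(Y_{T\cap E}-\mathbf 1_TY_E)\,dx. \tag{6}
$$

*Estimating.* The variables $Y_E(x)$ and $Y_E(y)$ depend on disjoint parts of $\Pi$ when $d(x,y)\ge2\ell$, and are then independent. By (5), the first integral in (6) has second moment

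$$
\int_T\int_T\operatorname{Cov}(Y_E(x),Y_E(y))\,dx\,dy\le4\pi\ell^2M^2|T| .
$$

By (5) and Minkowski's inequality, the second integral has $L^2$ norm at most $2M|V|$. Dividing by $|T|$ and using (2), we get

$$
\|C_i^{/T}-c\|_2\le\frac{2\sqrt\pi\,\ell M}{|T|^{1/2}}+4Mq+\frac{8\pi M}{|T|}\le K\Big(q+\frac1{|T|}\Big).
$$

The right side tends to $0$ as $T\nearrow\mathbb R^2$. Thus $C_i^*$ exists and equals $c$. $\square$

### A.2 Proof of Theorem 2.1

Put $\delta_i=\|C_i^{/T}-C_i^*\|_2$. Proposition A.1 and (2) give $\delta_0\le K(q+q^2)$.

We also have $\delta_1,\delta_2\le2Kq$. If $|\partial T|_1\ge1$, this follows from Proposition A.1, since $1/|T|\le q$. If $|\partial T|_1<1$, then $q\ge16/|\partial T|_1>1$ and $T\subset U_x$ for any $x\in T$. By (3), each circle has length at most $|\partial T|_1$ inside $T$, so $C_1^{/T}\le(N_x+1)q/2$. As $C_2^{/T}\le1$, we obtain $\delta_1,\delta_2\le Mq+M\le2Kq$.

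It remains to add the corrections in (4). We have $0\le C_2^{/T}\le1$ and $\|C_1^{/T}\|_2\le K+2Kq$. By (2), the coefficient of $C_2^{/T}$ in $\widehat C_{0,T}$ lies in $[0,q^2]$. Hence

$$
\begin{aligned}
\|\widehat C_{2,T}-C_2^*\|_2&\le2Kq,\\
\|\widehat C_{1,T}-C_1^*\|_2&\le2Kq+q,\\
\|\widehat C_{0,T}-C_0^*\|_2&\le K(q+q^2)+q(K+2Kq)+q^2 .
\end{aligned}
$$

The theorem follows with $C=4K$. $\square$

### A.3 The counterexample in Remark 2.3

Take $B=R=u=1$ and $T=[0,\varepsilon]^2$ with $\varepsilon\le1$, so that $q=4/\varepsilon$. Consider the event that exactly one centre lies within distance $3$ of the origin, and that it has the form $-s(\cos\theta,\sin\theta)$ with $1-\varepsilon/16<s<1$ and $\pi/6<\theta<\pi/3$. Its probability is at least $a\varepsilon$, for some $a=a(\nu)>0$.

On this event, $T\cap E_S(1)$ is a convex body whose points satisfy $y_1\cos\theta+y_2\sin\theta\le\varepsilon/16$. It is therefore contained in $[0,\varepsilon/8]^2$. Its total curvature is $2\pi$ and its half perimeter is at most $\varepsilon/4$. With either normalization, this gives $\varepsilon^2\widehat C_{0,T}\ge1-1/\pi$. Consequently

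$$
\|\widehat C_{0,T}-C_0^*\|_2\ge(1-1/\pi)\sqrt a\;\varepsilon^{-3/2}-M,
$$

whereas the right side of (1) equals $5C/\varepsilon$. $\square$
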